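\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{center}
{\large Consistent Stepwise Choice of Covariates under a Nearly Minimal Margin}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that $k$ out of $q$ fixed and arbitrarily correlated covariates are relevant in a linear regression. Suppose also that, in the absence of noise, the best relevant covariate beats all irrelevant ones by a margin of $\Delta$ error standard deviations at each stage of a stepwise regression. The existing consistency theorem of Davies and D\"umbgen requires, among other things, $\Delta\ge\sqrt{\tau\log q}+2\sqrt k$ with $\tau>2$. We give a randomized stepwise procedure which is consistent for $\Delta\ge\sqrt{\tau\log q}+C_\tau(\log k)^2$ with any $\tau>2$. It runs in polynomial time, does not use $k$ and needs only a crude lower bound for the error variance. No procedure can lower the constant 2. Ordinary forward selection can fail for $\Delta\ge\sqrt k/2$, whatever its stopping rule.
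\end{abstract}

\section{Introduction}
The consistency of a method for choosing covariates is usually judged under the model
\begin{equation}\label{model}
y=\mu+\sigma\varepsilon,\qquad \mu=\sum_{j\in S_*}x_j\beta_j,\qquad \varepsilon\sim N_n(0,I),\quad\sigma>0,
\end{equation}
where $S_*\subset\{1,\dots,q\}$ has size $k$ with $1\le k<q$. Here $x_1,\dots,x_q$ are arbitrary fixed vectors. All quantities may depend on $n$, and a procedure is consistent if it selects exactly $S_*$ with probability tending to one.

For a subset $S$ let $Q_S$ be the projection onto the orthogonal complement of the $x_j$, $j\in S$. Put
\[
v_{S,j}=Q_Sx_j/\|Q_Sx_j\|,\qquad a_j(S,u)=|v_{S,j}^Tu|,
\]
with $v_{S,j}=0$ if $Q_Sx_j=0$. Adding $x_j$ to $S$ reduces the sum of squared residuals of a response $u$ by $a_j(S,u)^2$. Forward selection adds the covariate with the largest $a_j(S,y)$. We define the \emph{margin} by
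\begin{equation}\label{margin}
\Delta=\frac1\sigma\min_{S\subsetneq S_*}\Big\{\max_{j\in S_*\setminus S}a_j(S,\mu)-\max_{j\notin S_*}a_j(S,\mu)\Big\}
\end{equation}
and ask how large it must be for consistent selection to be possible.

Davies \cite{D} stops forward selection when the best covariate is no better than Gaussian noise. Write $\sigma_S^2=\sigma^2+\|Q_S\mu\|^2/n$. Theorem 3.1 of \cite{D} asserts consistency if, for some $\tau>2>\tau'$,
\begin{equation}\label{davies}
\begin{aligned}
\max_{j\in S_*\setminus S}a_j(S,\mu)^2&>\tau\sigma_S^2\log q&&\text{for all }S\subsetneq S_*,\\
\max_{j\notin S_*}a_j(S,\mu)^2&<\tau'\sigma_S^2\log q&&\text{for all }S\subseteq S_*.
\end{aligned}
\end{equation}
These conditions give $\Delta\ge(\sqrt\tau-\sqrt{\tau'})\sqrt{\log q}$. The proof replaces the observed reductions by those for $\mu$. The difference is not negligible, particularly as the active set depends on $\varepsilon$, and Section 4 shows that the theorem does not hold as stated.

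The closest valid result known to us is Theorem 4 of Davies and D\"umbgen \cite{DD}. Its main assumption is that, for some $\tau>2$,
\begin{equation}\label{dd}
\min_{j\in S_*\setminus S}a_j(S,\mu)-\max_{j\notin S_*}a_j(S,\mu)\ge\sigma_\emptyset\big(\sqrt{\tau\log q}+2\sqrt k\big)
\end{equation}
for all $S\subsetneq S_*$. Thus every remaining relevant covariate must win, and by enough to cover the noise at all $2^k$ possible active sets. Results for orthogonal matching pursuit such as \cite{T,Z,CW,FR} are of a different kind. They restrict the design itself, by an exact recovery or coherence condition or by taking it to be Gaussian.

Our main result, Theorem \ref{main}, is that a modified stepwise procedure is consistent if $k\log q\le n$ and
\begin{equation}\label{new}
\Delta\ge\sqrt{\tau\log q}+C_\tau(\log k)^2,\qquad\tau>2.
\end{equation}
Compared with (\ref{dd}), only the best relevant covariate has to win, $\sigma_\emptyset$ becomes $\sigma$, and $\sqrt k$ becomes $(\log k)^2$.

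Several ingredients are due to others. Splitting a Gaussian response into independent copies by adding noise is known as randomization, fission or thinning \cite{TT,RY,LDWR,NDGW}. Correcting an estimate only when it is found to be wrong, and counting the corrections with a potential function, goes back in private data analysis to \cite{HR}. Controlling adaptivity through a short record of the interaction is the description length argument of \cite{DFH}; see \cite{H} for a version which replays gradient corrections. The closest construction is that of Gribelyuk et al.\ \cite{G}. They answer adaptive statistical queries with a hierarchy of logarithmically many independent samples in which neighbouring levels are compared and corrected.

Applying such a hierarchy to all $q$ covariates would multiply $\sqrt{\log q}$ by a power of the number of levels. The new device here is a sequence of nested shortlists. Only one copy, which carries nearly all the information, has to deal with the irrelevant covariates. The shortlists are arranged so that any two consecutive ones can be bypassed in the analysis. This makes the cost of adaptivity additive and preserves the constant 2.

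Section 2 describes the procedure. Consistency is proved in Section 3.1 for an approximately known $\sigma$ and in Section 3.2 for unknown $\sigma$ and $k$. Section 4 contains the lower bounds. Two lemmas and two chi-squared inequalities are proved in the appendix.

\section{Stepwise regression with corrections}
\subsection{A single run}
Fix $0<\eta\le1/20$. A run $\mathrm{Pro}(s,L)$ depends on a trial value $s$ for $\sigma$ and an integer $L\ge2$. For $i\in\{0,1,\dots,L,+\}$ take the weights
\[
\pi_0=1-2\eta,\qquad\pi_1=\dots=\pi_L=\eta/L,\qquad\pi_+=\eta.
\]
Generate independent $N_n(0,I)$ vectors $Z_i$ and form the copies
\[
y_i=y+s\Big(Z_i/\sqrt{\pi_i}-\sum_h\sqrt{\pi_h}\,Z_h\Big).
\]
Under (\ref{model}) they are jointly Gaussian with mean $\mu$ and
\begin{equation}\label{cov}
\operatorname{Cov}(y_i,y_h)=\big(\sigma^2-s^2+1\{i=h\}\,s^2/\pi_i\big)I.
\end{equation}
The copy $y_+$ is reserved for Section 2.2. Put
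\[
\theta=\frac{8sL}{\sqrt\eta},\qquad w_\ell=10(L-\ell)\theta,\qquad
\lambda_i=(1+2\eta)s\sqrt{\frac{2\log q}{\pi_i}}\quad(i=0,+).
\]
Given the active set $S$, the shortlist of width $w$ taken from a non-empty set $C$ is
\[
T(C,u,w)=\Big\{j\in C:\ a_j(S,u)\ge\max_{h\in C}a_h(S,u)-w\Big\}.
\]

The run starts with $S=\emptyset$ and with correction vectors $c_1=\dots=c_L=0$, which are carried over from step to step. At all times $u_0=y_0$ and $u_\ell=y_\ell+c_1+\dots+c_\ell$. Each step $t=0,1,\dots$ consists of the following.
\begin{enumerate}
\item If $\max_ja_j(S,y_0)\le\lambda_0+\theta$, stop and return $\hat S=S$. Otherwise put $C_0=T(\{1,\dots,q\}\setminus S,u_0,w_0)$.
\item Treat the levels $\ell=1,\dots,L$ in turn. While some $j\in C_{\ell-1}$ has $|v_{S,j}^T(u_\ell-u_{\ell-1})|>\theta$, take the smallest such $j$, let $\varsigma$ be the sign of this inner product and replace $c_\ell$ by $c_\ell-\theta\varsigma v_{S,j}$. This is called a \emph{correction at level} $\ell$. When no such $j$ is left, put $C_\ell=T(C_{\ell-1},u_\ell,w_\ell)$.
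\item Add the smallest element $j_t$ of $C_L$ to $S$.
\end{enumerate}
The active set at the start of step $t$ is denoted by $S_t$.

Let $D_\ell=y_\ell-y_{\ell-1}$, so that $u_\ell-u_{\ell-1}=D_\ell+c_\ell$. A correction at level $\ell$ lowers $\|D_\ell+c_\ell\|^2$ by at least $\theta^2$. Hence at any time the number $N_\ell$ of corrections made at that level satisfies
\begin{equation}\label{energy}
N_\ell\theta^2\le\|D_\ell\|^2-\|D_\ell+c_\ell\|^2.
\end{equation}
By (\ref{cov}), whatever the value of $s$, the vector $D_\ell$ is independent of all the copies other than $y_{\ell-1}$ and $y_\ell$, and
\begin{equation}\label{D}
D_\ell\sim N_n(0,\gamma_\ell^2I),\qquad\gamma_\ell^2\le2s^2L/\eta=\theta^2/(32L).
\end{equation}
So a run includes at most $q$ covariates and makes on average at most $n/32$ corrections.

\subsection{The choice of $s$ and $L$}
Put
\[
L_0=\max\{2,\lceil\eta(\log q)^{1/4}\rceil\},\qquad\delta=(\log q)^{1/4}/\sqrt n .
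\]
Let $\mathcal L$ consist of $L_0,2L_0,4L_0,\dots$ up to the first value with $2^L\ge q$. For a given $s$ perform $\mathrm{Pro}(s,L)$ for $L\in\mathcal L$ in increasing order, with new $Z_i$ each time. Keep the first run for which, with $b=\lambda_++12L\theta$,
\begin{equation}\label{path}
a_{j_t}(S_t,y_+)\ge\max_ja_j(S_t,y_+)-b\ \text{ for all }t<|\hat S|,\qquad\max_ja_j(\hat S,y_+)\le b.
\end{equation}
If there is none, keep the last run. The kept run is accepted if
\begin{equation}\label{scale}
|\hat S|\le\frac n{\log q},\qquad\|Q_{\hat S}y\|^2\le2ns^2,\qquad
\frac\eta{s^2}\|Q_{\hat S}y_+\|^2\le\operatorname{rank}Q_{\hat S}+n\delta .
\end{equation}

The full procedure, denoted by Pro, lets $s^2$ increase through the integer powers of $1+\delta$ and returns the first accepted $\hat S$. It may start from any grid value $s_{\min}\le\sigma$, however small. The error bounds below do not depend on $s_{\min}$. On the event on which success is proved, the number of values of $s$ tried is $O(1+\sqrt n\log(\sigma/s_{\min}))$.

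\section{Consistency}
\subsection{Consistency: $\sigma$ approximately known}
In this section we assume
\begin{equation}\label{tol}
|\sigma^2/s^2-1|\le\eta/\sqrt k .
\end{equation}
The first lemma says that a copy is accurate on sets chosen without it. The second says that two consecutive shortlists can be bypassed.

\begin{lemma}\label{acc}
Assume (\ref{tol}). Let $i\in\{0,+\}$ and let $A_0,\dots,A_k$ be subsets of $S_*$ which are functions of the copies other than $y_i$. Let $L'\ge2$ satisfy $2^{L'}\ge k$ and put $\theta'=8sL'/\sqrt\eta$. Then with probability at least $1-3\cdot2^{-L'}$
\[
|v_{A_t,j}^T(y_i-\mu)|\le\theta'+\lambda_i1\{j\notin S_*\}\qquad\text{for all }t\text{ and }j.
\]
\end{lemma}

\begin{lemma}\label{skip}
Fix $S$, a non-empty set $C^0$ and vectors $u^0,\dots,u^3$. For $i=1,2,3$ let $C^i=T(C^{i-1},u^i,w^i)$ and suppose that $|a_j(S,u^i)-a_j(S,u^{i-1})|\le\theta$ for all $j\in C^{i-1}$. If $w^3\ge0$ and $w^1,w^2\ge w^3+10\theta$, then
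\[
C^3=T\big(T(C^0,u^0,w^3+6\theta),u^3,w^3\big).
\]
\end{lemma}

The next theorem holds for all $n$ and $q$.

\begin{theorem}\label{finite}
Suppose that (\ref{tol}) holds, that $k\le2^L$ and that
\begin{equation}\label{gap}
\sigma\Delta>\lambda_0+11L\theta .
\end{equation}
Then with probability at least $1-5\cdot2^{-L}$ the run $\mathrm{Pro}(s,L)$ returns $S_*$ and
\begin{equation}\label{greedy}
a_{j_t}(S_t,\mu)\ge\max_ja_j(S_t,\mu)-11L\theta,\qquad0\le t<k.
\end{equation}
\end{theorem}

\begin{proof}
We show that corrections become geometrically rarer from level $L$ towards level 1, so that there are none at levels 1 and 2. The active sets can then be reconstructed without $y_0$, and Lemma \ref{acc} applies.

\emph{Replays.} A \emph{record} is a finite word $r$, of length $|r|$, whose letters are quadruples $(t,i,j,\varsigma)$ with $0\le t<k$, $1\le i\le L$, $j\in S_*$ and $\varsigma=\pm1$. There are $2Lk^2\le8^L$ letters.

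For $1\le\ell\le L-1$ and a record $r$ we define an auxiliary run $R_\ell(r)$. It has its own active set and correction vectors, initially empty and zero, and it makes exactly $k$ steps. Step $t$ is as follows.
\begin{enumerate}
\item[(a)] For every letter $(t,i,j,\varsigma)$ of $r$ with this $t$ and with $i\le\ell+1$, subtract $\theta\varsigma v_{S,j}$ from $c_i$.
\item[(b)] Put $u_{-1}=\mu$, $C_{-1}=S_*\setminus S$ and $C_i=T(C_{i-1},u_i,w_i)$ for $0\le i\le\ell-2$.
\item[(c)] Put $C_{\ell+1}=T\big(T(C_{\ell-2},u_{\ell-2},w_{\ell+1}+6\theta),u_{\ell+1},w_{\ell+1}\big)$.
\item[(d)] Treat the levels $\ell+2,\dots,L$ and include a covariate as in Section 2.1.
\end{enumerate}
All active sets of $R_\ell(r)$ lie in $S_*$, and $R_\ell(r)$ uses neither $y_{\ell-1}$ nor $y_\ell$. Its final value $c_\ell(r)$ of $c_\ell$ is therefore independent of $D_\ell$.

\emph{Three events.} For fixed $c$ the likelihood ratio $\exp\{(\|D_\ell\|^2-\|D_\ell+c\|^2)/(2\gamma_\ell^2)\}$ has mean one. By Markov's inequality and (\ref{D}), the inequality
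\begin{equation}\label{E1}
\|D_\ell\|^2-\|D_\ell+c_\ell(r)\|^2\le\theta^2|r|/4
\end{equation}
fails with probability at most $e^{-4L|r|}$. It is trivially true for the empty record. So it holds for all $\ell\le L-1$ and all $r$ outside an event of probability at most
\[
L\sum_{m\ge1}(8e^{-4})^{Lm}\le2L4^{-L}\le2^{-L}.
\]

Next let $P_*=I-Q_{S_*}$, a projection of rank at most $K=2^L$. Chebyshev's inequality gives $\pr(\chi^2_K>4K)\le1/K$. Hence outside an event of probability at most $2^{-L}$
\begin{equation}\label{E2}
\|P_*D_L\|^2\le2^L\theta^2/(8L).
\end{equation}

Finally let $A_0,\dots,A_k$ be the active sets of $R_1$ with the empty record. They are functions of $y_2,\dots,y_L$. By Lemma \ref{acc}, outside an event of probability at most $3\cdot2^{-L}$
\begin{equation}\label{E3}
|v_{A_t,j}^T(y_0-\mu)|\le\theta+\lambda_01\{j\notin S_*\}\qquad\text{for all }t\text{ and }j.
\end{equation}
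From now on we assume (\ref{E1})--(\ref{E3}). The rest of the argument is deterministic.

\emph{Induction.} Call step $t$ of the actual run \emph{regular} if $S_t\subsetneq S_*$, the run does not stop, $C_0\subseteq S_*$, and $|v_{S_t,j}^T(y_0-\mu)|\le\theta$ for all $j\in S_*$. With the notation of (b), a regular step has $C_0=T(C_{-1},u_0,w_0)$, and at its end
\[
|a_j(S_t,u_i)-a_j(S_t,u_{i-1})|\le\theta\qquad\text{for }j\in C_{i-1},\ 0\le i\le L .
\]
By Lemma \ref{skip} its shortlists satisfy the identity in (c) for every $1\le\ell\le L-1$.

Let $0\le t\le k$ and suppose that all steps before $t$ are regular. Let $N_\ell$ count the corrections at level $\ell$ in these steps, and put $M_\ell=N_1+\dots+N_\ell$ and $M_0=0$. Let $r_\ell$ list the step, level, covariate and sign of each of these corrections with level at most $\ell+1$. By regularity $r_\ell$ is a record, and $|r_\ell|=M_{\ell+1}$.

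By the identity in (c), the replay $R_\ell(r_\ell)$ has the same active set and correction vectors as the actual run after each of the first $t$ steps. After that it does not change $c_\ell$. Thus (\ref{energy}) and (\ref{E1}) give
\[
M_\ell-M_{\ell-1}=N_\ell\le M_{\ell+1}/4,\qquad1\le\ell\le L-1.
\]
If $M_{\ell-1}\le M_\ell/2$, this implies $M_\ell\le M_{\ell+1}/2$. As $M_0=0$, the latter holds for all $\ell\le L-1$. In particular $M_L\le2N_L$.

The vector $c_L$ lies in the range of $P_*$, so (\ref{energy}) gives $N_L\theta^2\le\|P_*D_L\|^2$. By (\ref{E2})
\[
M_2\le2^{2-L}M_L\le2^{3-L}N_L\le1/L<1.
\]
Hence $r_1$ is empty, $S_t=A_t$, and (\ref{E3}) applies to $S_t$.

Suppose $t<k$. Put $a_*=\max_ja_j(S_t,\mu)$. This maximum is attained in $S_*$ and is at least $\sigma\Delta$. Then
\[
\max_ja_j(S_t,y_0)\ge a_*-\theta>\lambda_0+\theta,
\]
so the run does not stop. For $j\notin S_*$ it follows from (\ref{gap}) and $L\ge2$ that
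\[
a_j(S_t,y_0)\le a_*-\sigma\Delta+\lambda_0+\theta<a_*-\theta-w_0 .
\]
So $C_0\subseteq S_*$ and step $t$ is regular. As $j_t\in C_0$, we also have $a_{j_t}(S_t,\mu)\ge a_*-w_0-2\theta$, which gives (\ref{greedy}).

If $t=k$ then $S_t=S_*$ and all the $a_j(S_t,\mu)$ vanish. By (\ref{E3}) the run stops.
\end{proof}

\subsection{Consistency: $\sigma$ and $k$ unknown}
We use two chi-squared inequalities. If $W$ is chi-squared with $d$ degrees of freedom and non-centrality $\nu>0$, then
\begin{equation}\label{chi1}
\pr(W\le d+\nu/2)\le\exp\Big(-\frac{\nu^2}{16(d+2\nu)}\Big).
\end{equation}
If $\log q\ge2$, $u$ is a fixed vector and $\xi\sim N_n(0,I)$, then
\begin{equation}\label{chi2}
\pr\Big(\min_{|S|\le n/\log q}\|Q_S(u+\xi)\|^2\le e^{-12}n\Big)\le2e^{-n}.
\end{equation}

\begin{theorem}\label{main}
For every $\tau>2$ there are constants $\eta$ and $C_\tau$, depending only on $\tau$, such that the following holds. If $q\to\infty$, $k\log q\le n$ and
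\[
\Delta\ge\sqrt{\tau\log q}+C_\tau(\log k)^2,
\]
then {\rm Pro} is consistent.
\end{theorem}

\begin{proof}
Choose $\eta\le1/20$ so small that
\begin{equation}\label{eta}
(1+2\eta)\sqrt{2/(1-2\eta)}+88\eta^{3/2}<\sqrt\tau .
\end{equation}
Note that
\[
\delta\le\delta\sqrt k\le(\log q)^{-1/4},\quad n\delta^2=\sqrt{\log q},\quad L_0\to\infty,\quad|\mathcal L|=O(\log\log q).
\]
We may suppose that the runs have been performed for all pairs $(s,L)$. Let $s_0$ be the smallest grid value with $s_0\ge\sigma$. Put $s_i^2=s_0^2(1+\delta)^{-i}$ and $i_0=\lceil2e^{12}/\eta\rceil$. It is enough to prove that, with probability tending to one,
\begin{enumerate}
\item[(A)] for each $0\le i\le i_0$ the run kept at $s_i$ returns $S_*$,
\item[(B)] the run kept at $s_0$ satisfies (\ref{scale}),
\item[(C)] no run at an $s_i$ with $i>i_0$ satisfies (\ref{scale}).
\end{enumerate}

\emph{Proof of} (A). Fix $i\le i_0$ and put $s=s_i$. Then $\sigma^2/s^2-1=O(\delta)$, so (\ref{tol}) holds for large $q$. Let $L_*$ be the first element of $\mathcal L$ with $2^{L_*}\ge k$, and let $\theta_*$ be the corresponding $\theta$.

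If $L_*=L_0$ then $11L_*\theta_*=(88\eta^{3/2}+o(1))\sigma\sqrt{\log q}$, and (\ref{gap}) follows from (\ref{eta}). If $L_*>L_0$ then $L_0\le L_*/2<\log_2k$, and so $\sqrt{\log q}\le(\log_2k)^2/\eta^2$. For a sufficiently large $C_\tau$ we then have
\begin{equation}\label{big}
\sigma\Delta>3\lambda_++14L_*\theta_*,
\end{equation}
which again implies (\ref{gap}).

In both cases Theorem \ref{finite} applies to $\mathrm{Pro}(s,L_*)$. For each run with $L\le L_*$ apply Lemma \ref{acc} to $y_+$, with $L'=L_*$ and $A_t=S_t\cap S_*$, where $S_t=\hat S$ once the run has stopped. For $L=L_*$ the lemma and (\ref{greedy}) give (\ref{path}), because $11L\theta+2\theta+\lambda_+\le b$. So this run returns $S_*$ and satisfies (\ref{path}) with probability at least $1-8\cdot2^{-L_*}$.

Now let $L<L_*$, in which case (\ref{big}) holds, and work on the event of the lemma. Suppose that at some $S_t\subsetneq S_*$ the run stops or includes an irrelevant covariate. Then (\ref{path}) is violated, since
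\[
\sigma\Delta-2(\lambda_++\theta_*)>\lambda_++12L_*\theta_*\ge b .
\]
Thus a run satisfying (\ref{path}) reaches $S_*$. It stops there unless $\max_ja_j(S_*,y_0)>\lambda_0+\theta$. The set $S_*$ is not random and the coordinates of $y_0$ have variance at most $(1+\eta)s^2/\pi_0$. So this last event has probability at most
\[
q\exp\Big(-\frac{\pi_0(\lambda_0+\theta)^2}{2(1+\eta)s^2}\Big)\le2^{-L}.
\]
Summing over $L\le L_*$, the kept run returns $S_*$ with probability $1-O(2^{-L_0})$. As $i_0$ is a constant, (A) follows.

\emph{Proof of} (B). By (A) we may replace $\hat S$ by $S_*$. The first inequality in (\ref{scale}) holds by assumption, and the second holds if $\|\varepsilon\|^2\le2n$. As $s_0\ge\sigma$, the coordinates of $y_+$ have variance at most $s_0^2/\eta$. By Chebyshev's inequality the third fails for some $L\in\mathcal L$ with probability at most $2|\mathcal L|/(n\delta^2)\to0$.

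\emph{Proof of} (C). Apply (\ref{chi2}) to $y/\sigma$. Outside an event of probability $2e^{-n}$, the first two inequalities in (\ref{scale}) force $s^2\ge e^{-12}\sigma^2/2$. This leaves $O(1/\delta)=O(\sqrt n)$ values of $i>i_0$.

Fix one of them and an $L\in\mathcal L$. Put $s=s_i$ and $\rho=\sigma^2/s^2-1$, so that $\rho\ge(i-1)\delta$. We may write $\sigma\varepsilon=s\sqrt\rho\,\xi+s\varepsilon'$ with independent standard Gaussian vectors $\xi$ and $\varepsilon'$. Given $\xi$, the model (\ref{model}) has error variance $s^2$ and mean $\mu'=\mu+s\sqrt\rho\,\xi$, so the copies are independent by (\ref{cov}). Given $\xi$ and $y_0,\dots,y_L$, the variable $\eta\|Q_{\hat S}y_+\|^2/s^2$ is therefore chi-squared with $\operatorname{rank}Q_{\hat S}\le n$ degrees of freedom and non-centrality $\nu=\eta\|Q_{\hat S}\mu'\|^2/s^2$.

By (\ref{chi2}), outside an event of probability $2e^{-n}$ determined by $\xi$, the condition $|\hat S|\le n/\log q$ implies
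\[
\nu\ge\eta e^{-12}\rho n\ge2n\delta x,\qquad x=(i-1)/i_0\ge1 .
\]
By (\ref{chi1}) the third inequality in (\ref{scale}) then has conditional probability at most
\[
\exp\Big(-\frac{n\delta^2x^2}{4(1+4\delta x)}\Big)\le\exp\big(-x\sqrt{\log q}/20\big).
\]
Summing over $i$ and $L$ gives $O\big(|\mathcal L|(\sqrt n\,e^{-n}+e^{-\sqrt{\log q}/20})\big)$. This tends to zero because $n\ge\log q$.
\end{proof}

Theorem \ref{main} covers every sequence of problems covered by Theorem 4 of \cite{DD}. To see this, add the elements of $S_*$ one at a time. The reductions $a_j(S,\mu)^2$ sum to $\|\mu\|^2\le n\sigma_\emptyset^2$, so (\ref{dd}) forces $k(\tau\log q+4k)\le n$. Moreover $C_\tau(\log k)^2-2\sqrt k$ is bounded above, so (\ref{dd}) implies (\ref{new}) with a slightly smaller $\tau$ for large $q$. The same calculation shows that (\ref{dd}) can hold only for $k\le\sqrt n/2$, whereas Theorem \ref{main} permits $k\le n/\log q$.

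In the notation of \cite{D}, and for $k\log q\le n$, the conditions (\ref{davies}) make Pro consistent if $\sqrt\tau-\sqrt{\tau'}>\sqrt2$ and $(\log k)^4=o(\log q)$.

\section{Lower bounds}
\subsection{Forward selection}
Theorem \ref{main} cannot be obtained by changing only the stopping rule. The example below makes forward selection record the signs of many noise coordinates and then add these coordinates up. This way of creating bias is familiar from adaptive data analysis, see for example \cite{WLF}. The point here is to realize it by least squares while keeping the margin large at every subset.

\begin{theorem}\label{counter}
Let $k=2m+3\to\infty$, $q/k\to\infty$ and $\log q\le k$. There are models (\ref{model}), with $n$ sufficiently large, in which $\Delta\ge\sqrt k/2$, the irrelevant covariates are orthogonal to the relevant ones, and the $(m+2)$th covariate chosen by forward selection is irrelevant with probability tending to one.
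\end{theorem}

\begin{proof}
Let $\sigma=1$ and $h=m\sqrt{2/\pi}$. Take orthonormal vectors $e_0,\dots,e_m$, $f_1,\dots,f_m$, $g_1,g_2$, $z_1,\dots,z_{q-k}$. For positive $\kappa,M,\gamma$, to be chosen in this order, put
\begin{gather*}
E=\sum_{i=1}^me_i,\qquad U_1=e_0,\qquad U_2=E+\kappa g_1,\qquad U_3=E+g_2,\\
\mu=he_0+2hE+hg_1+Mg_2 .
\end{gather*}
The irrelevant covariates are the $z_j$. The relevant ones are the $m$ pairs $e_i\pm\kappa f_i$ and the triple $U_1+r\gamma U_2+r^2\gamma^2U_3$, $r=0,1,2$. They form a basis of the span of the $e_i,f_i,g_1,g_2$.

Consider any set of pair members together with any $p$ members of the triple. Taking divided differences shows that, as $\gamma\to0$, its span converges to that of the same pair members and $U_1,\dots,U_p$. So all the quantities $a_j(S,u)^2=\|Q_Su\|^2-\|Q_{S\cup\{j\}}u\|^2$, $S\subseteq S_*$, converge. Only finitely many strict inequalities will be used. It is therefore enough to treat the limit, in which including a $p$th member of the triple means including $U_p$.

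\emph{The margin.} Let $S\subsetneq S_*$ contain $p$ members of the triple. The irrelevant covariates have $a_j(S,\mu)=0$.

If $p=0$ then $U_1$ gives the value $h$. If $p=1$ and some pair is disjoint from $S$, its members give $2h/\sqrt{1+\kappa^2}$. Suppose that $p=1$ and every pair meets $S$. Let $J$ index the pairs with exactly one member $e_i+\varsigma_i\kappa f_i$ in $S$. Then $Q_Se_i=(\kappa^2e_i-\varsigma_i\kappa f_i)/(1+\kappa^2)$ for $i\in J$, and so
\begin{equation}\label{dir}
Q_SU_2/\kappa\to g_1-\sum_{i\in J}\varsigma_if_i\qquad\text{as }\kappa\to0.
\end{equation}
The value given by $U_2$ thus tends to a limit of at least $h/\sqrt{m+1}\sim\sqrt{k/\pi}$. For large $k$ and small $\kappa$ all these values exceed $\sqrt k/2$, whatever $M$ may be.

If $p\ge2$ there is a $j\in S_*\setminus S$ with $v_{S,j}^Tg_2\ne0$. For $p=2$ take $U_3$. For $p=3$ some pair member is missing from $S$. As $g_2=U_3-E$ has a non-zero coefficient on every pair member, $Q_Sg_2\ne0$, and the claim follows. In both cases $a_j(S,\mu)\to\infty$ as $M\to\infty$. Hence $\Delta>\sqrt k/2$ for large $M$.

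\emph{The path.} Put $W=\max_j|z_j^Ty|$ and consider the event that all $f_i^Ty\ne0$ and
\[
\min_{i\ge1}e_i^Ty>e_0^Ty>W>\max\Big\{\max_i|f_i^Ty|,\ \frac{\big|g_1^Ty-\sum_i|f_i^Ty|\big|}{\sqrt{m+1}}\Big\}.
\]
Its probability tends to one. The first two inequalities follow from $h/\sqrt{\log q}\to\infty$. By exchangeability $\pr(\max_i|f_i^Ty|\ge W)=m/(m+q-k)\to0$. Finally $g_1^Ty-\sum_i|f_i^Ty|$ has mean zero and variance at most $m+1$, while $W\to\infty$ in probability.

For $y$ in this event and all sufficiently small $\kappa$, the first $m$ steps take one member from each pair, namely the one with $\varsigma_i=\operatorname{sign}(f_i^Ty)$. The next step takes $U_1$. At that point the remaining pair members have values tending to $|f_i^Ty|$ as $\kappa\to0$. By (\ref{dir}) the value of $U_2$ tends to the fraction in the last display. So the next covariate is one of the $z_j$.

None of these comparisons involves $M$. We can therefore choose $\kappa$, then $M$ and then $\gamma$ so that $\Delta\ge\sqrt k/2$ and the probability lost in passing to the two limits is at most $1/m$.
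\end{proof}

Take $q=k^2$ and $n\ge\max(q,\|\mu\|^2)$ in this example. Then $\sigma_S^2\le2$, and for large $k$ the conditions (\ref{davies}) hold with any fixed $\tau$ and $\tau'>0$. Forward selection is inconsistent under every stopping rule, while Pro is consistent by Theorem \ref{main}.

\subsection{Arbitrary procedures}
The following argument is standard. Take orthonormal $z_0,\dots,z_q$ and $0\le\omega<1$. Put $x_j=\sqrt\omega\,z_0+\sqrt{1-\omega}\,z_j$ and $\mu=\sigma ax_J$, where $a>0$ and $J$ is uniform on $\{1,\dots,q\}$. The Bayes rule chooses the largest $z_j^Ty$. The maximum of $q$ independent standard Gaussian variables is $(1+o_P(1))\sqrt{2\log q}$. So if $\limsup a^2(1-\omega)/\log q<2$, every procedure has an average success probability tending to zero, even when $\sigma$ and $k$ are known.

For $\omega=1/2$ and $a^2=3\log q$ the conditions (\ref{davies}) hold with $\tau=5/2$ and $\tau'=1$. Thus $\tau>2>\tau'$ is not sufficient for any procedure, and some further separation of $\tau$ and $\tau'$ is unavoidable.

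For $\omega=0$ we have $\Delta=a$, so no procedure is consistent for all models with $\Delta\ge\sqrt{\tau\log q}$ if $\tau<2$. This extends to every $k\le q/2$ on giving $k-1$ known covariates the coefficient $\sigma a$ and drawing $J$ from the others.

It follows that for $(\log k)^4=o(\log q)$ the smallest margin which guarantees consistent selection for all designs with $k\log q\le n$ is $(1+o(1))\sqrt{2\log q}$. For larger $k\le q/2$ the upper and lower bounds differ by a factor $O((\log k)^{3/2})$. We do not know whether the term $(\log k)^2$ can be reduced in general. For orthonormal covariates the corresponding term in Theorem 5 of \cite{DD} is $\sqrt{2\log k}$. The constants in Section 2 were chosen to simplify the proofs, and no claim is made about performance at moderate sample sizes.

\section{Appendix}
{\bf Proof of Lemma \ref{acc}}.\\
All vectors below have covariance matrices proportional to $I$, and variances refer to a single coordinate. Put $\rho=|\sigma^2/s^2-1|$ and
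\[
G=\frac1{1-\pi_i}\sum_{h\ne i}\pi_h(y_h-\mu),\qquad V=\sigma^2-s^2+\frac{s^2}{1-\pi_i}\ge\sigma^2 .
\]
By (\ref{cov}), $G$ has variance $V$ and has covariance $V$ with each $y_h$, $h\ne i$. Write $y_i-\mu=F+H$ with $H=(\sigma^2-s^2)G/V$. Then $F$ is independent of the copies other than $y_i$. By (\ref{tol}) the standard deviations satisfy
\[
\sigma_F\le s\sqrt{(1+\eta)/\pi_i},\qquad\sigma_H\le\rho s^2/\sigma\le1.03\rho s,\qquad\sigma_F+\sigma_H\le(1+2\eta)s/\sqrt{\pi_i}.
\]

Let $K=2^{L'}\ge\max(k,4)$ and $\zeta_j=\sqrt{6\log K}+1\{j\notin S_*\}\sqrt{2\log q}$. Then $\sum_je^{-\zeta_j^2/2}\le(k+1)K^{-3}$. We use the bound $\pr(|N(0,1)|>\zeta)\le e^{-\zeta^2/2}$.

As $F$ is independent of the $A_t$, we have $|v_{A_t,j}^TF|\le\sigma_F\zeta_j$ for all $t$ and $j$ outside an event of probability at most $(k+1)^2K^{-3}\le2/K$. Also $|v_{S,j}^TH|\le\sigma_H(\zeta_j+\sqrt{2k})$ for all $S\subseteq S_*$ and all $j$ outside an event of probability at most $2^ke^{-k}(k+1)K^{-3}\le1/K$. Adding the two bounds and using $\pi_i\ge\eta$ and $\rho\sqrt k\le\eta$ gives
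\[
|v_{A_t,j}^T(y_i-\mu)|\le\lambda_i1\{j\notin S_*\}+1.1s\sqrt{6L'\log2/\eta}+1.5\eta s .
\]
The last two terms sum to less than $\theta'$.\qed

\bigskip\noindent
{\bf Proof of Lemma \ref{skip}}.\\
Put $m^i=\max_{j\in C^i}a_j(S,u^i)$ and $d^i_j=m^i-a_j(S,u^i)$. For $i\ge1$ the value $m^i$ is also the maximum over $C^{i-1}$. Hence $|m^i-m^{i-1}|\le\theta$, and $|d^i_j-d^{i-1}_j|\le2\theta$ for $j\in C^{i-1}$.

Let $B=T(C^0,u^0,w^3+6\theta)$. If $j\in C^3$ then $d_j^0\le w^3+6\theta$, so $j\in B$. If $j\in B$ then $d_j^1\le w^3+8\theta$, so $j\in C^1$. This in turn gives $d_j^2\le w^3+10\theta$, so $j\in C^2$. Thus $C^3\subseteq B\subseteq C^2$. The maximum of $a_j(S,u^3)$ over $B$ is therefore $m^3$, and $T(B,u^3,w^3)=B\cap C^3=C^3$.\qed

\bigskip\noindent
{\bf Proof of (\ref{chi1}) and (\ref{chi2})}.\\
Both are standard Chernoff bounds. For $t>0$
\[
\ex e^{-tW}=(1+2t)^{-d/2}\exp\Big(-\frac{\nu t}{1+2t}\Big)\le\exp\big(-t(d+\nu)+t^2(d+2\nu)\big).
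\]
Markov's inequality with $t=\nu/(4(d+2\nu))$ gives (\ref{chi1}).

In (\ref{chi2}) each $W=\|Q_S(u+\xi)\|^2$ has $d\ge n/2$ degrees of freedom. Taking $t=e^{12}$ gives $\pr(W\le e^{-12}n)\le e^n(1+2t)^{-n/4}\le e^{-2n}$. There are at most $2q^{n/\log q}=2e^n$ sets $S$.\qed

\end{document}
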